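# Stochastic Mirror Descent without Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for Stochastic Mirror Descent (SMD) with dependent data assume that the observations forget their distant past. We ask what remains when only the total amount $\alpha$ of dependence is bounded and its range is arbitrary, as in an autoregression with very many lags. The statistical rate is still $T^{-1/2}$, but first-order methods cannot attain it. For Lipschitz convex problems and $\alpha\le1$, we prove that their minimax error after $T$ oracle calls is $T^{-1/2}+(\alpha/T)^{1/3}$, up to a factor $\ln^{1/6}T$. The upper bound is attained by SMD on a randomly thinned stream. The lower bound covers all randomized methods. It already holds for one pass without replacement over $N$ functions, where we find the exact order $N^{-1/3}\ln^{-1/6}N$. We also give conditions that restore the classical rate, and apply one of them to functional autoregression with any number of lags.

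## 1 Introduction

This paper concerns first-order methods for the problem
$$
f_*=\min_{x\in\mathsf X}\{f(x)=\mathbf E_{\omega\sim\pi}F(x,\omega)\},\tag{1}
$$
where $\mathsf X$ is convex and compact and each $F(\cdot,\omega)$ is convex. Observations $\omega_1,\dots,\omega_T$ with common law $\pi$ arrive in sequence. At time $t$ an oracle evaluates $F(\cdot,\omega_t)$ and a subgradient at a point chosen by the method. For independent observations the optimal error is of order $T^{-1/2}$, and SMD attains it [15, 16].

The theory for dependent observations rests on *forgetting*: after a gap of $s$ steps, the data are nearly independent of the past. This is the basis of ergodic mirror descent [1, 7] and of optimal methods for Markovian noise [4, 21]. Fort, Juditsky and Liang [9] recently gave a refined analysis of SMD under such a condition and applied it to functional autoregression.

Forgetting restricts how far back dependence reaches, however weak it is. In an autoregression with $d$ lags, some regressors are known $d$ steps in advance. The required gap is then at least of order $d$, and the resulting bounds say nothing for $T\lesssim d$. In statistical learning, the range of dependence can often be replaced by its total strength, as in Dobrushin's condition [6]. Can the same be done for stochastic approximation?

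We show that in general it cannot, and we determine the loss. The *total influence* $\alpha$ is the expected number of past observations that must be altered to make the past independent of $\omega_t$. Our results are as follows.

- For $\alpha\le1$, the number of observations a first-order method needs to reach accuracy $\upsilon$ is $\upsilon^{-2}+\alpha\upsilon^{-3}$, up to a logarithmic factor. A method that can compute proximal points of the sampled functions needs only $\upsilon^{-2}$.
- The lower bound holds for every randomized method, with unlimited memory and any fixed number of oracle calls per observation. It holds even when all sampled functions have a common minimizer.
- For one pass without replacement over a sum of $N$ functions, the optimal error is of exact order $N^{-1/3}\ln^{-1/6}N$. A branching version of SMD attains it.
- The rate $T^{-1/2}$ returns without forgetting for smooth Euclidean problems. It also returns for bounded-degree dependence with no conditional bias at the optimum and, up to logarithms, for high-dimensional least squares.

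The closest result is due to Koren, Livni, Mansour and Sherman [12]. They show that one pass of stochastic gradient descent with the standard stepsize can leave a constant error on a finite sum. That result concerns one algorithm, and leaves room for another to attain $N^{-1/2}$. Sampling without replacement is known to be harmless for generalized linear losses [20] and for smooth losses [14]. Lower bounds for whole classes of algorithms are known for full-batch oracles [2]. An exponent $3$ also occurs in [13], for the different task of answering adversarial gradient queries from a sample. To our knowledge, the lower bound below is the first to separate sampling with and without replacement in this way for all first-order methods.

Our construction borrows three ideas: a maximum of linear forms as a source of instability [3, 12], the recording of sample identities in the iterate [19], and random rotation [23]. To these we add a tree of hidden directions, and a combinatorial estimate showing that no method can average them away.

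**Organization.** Section 2 sets out the assumptions. Section 3 contains the algorithms and the upper and lower bounds. Section 4 treats functional autoregression. The proofs are in the appendices.

**Notation.** $E$ is a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. We put $[N]=\{1,\dots,N\}$ and $a_+=\max(a,0)$. For a matrix, $\|\cdot\|_{2,1}$ and $\|\cdot\|_{2,\infty}$ are the sum and the maximum of the Euclidean norms of its columns, and $\|\cdot\|_\infty$ is its largest absolute entry. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

## 2 Stochastic Optimization Problem

Fix a starting point $x_1\in\mathsf X$ and a radius $r$ with $\|x-x_1\|\le r$ on $\mathsf X$. Let $x_*$ be a solution of (1).

**A1.** Each $F(\cdot,\omega)$ is convex and $M$-Lipschitz on $\mathsf X$. The oracle returns $F(x,\omega)$ and a subgradient $G(x,\omega)$ with $\|G(x,\omega)\|_*\le M$.

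**A2.** Each $\omega_t$ has law $\pi$. For every $t$ there is, possibly on an enlarged probability space, a sequence $(\omega^{(t)}_u)_{u<t}$ that has the law of $(\omega_u)_{u<t}$, is independent of $\omega_t$, and satisfies
$$
\mathbf E\,\#\{u<t:\ \omega_u^{(t)}\ne\omega_u\}\le\alpha .
$$

A *$q$-call method* may query the oracle for $F(\cdot,\omega_t)$ at up to $q$ adaptively chosen points of $\mathsf X$ during time $t$. After time $T$ it outputs $\widehat x\in\mathsf X$. Its queries and output are arbitrary measurable functions of the earlier answers and an independent random seed. SMD is a $1$-call method.

**Remarks.** A2 is a one-sided, averaged form of the coupling independence used in sampling theory [5]. It places no restriction on where the altered observations lie.

1. For a $\beta$-mixing sequence, maximal coupling [10] in reversed time gives $\alpha\le\sum_{s\ge1}\beta(s)$. Under forgetting, then, the altered observations can be taken to be the most recent ones.

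2. Suppose $\omega_t$ is independent of $(\omega_u)_{u<t,\,u\notin\mathcal N_t}$ for some set $\mathcal N_t$. Resampling the observations in $\mathcal N_t$ given the rest of the past gives $\alpha\le\max_t|\mathcal N_t|$.

3. Let $\omega_1,\dots,\omega_T$ be drawn from $[N]$ without replacement. Draw an independent uniform $k\in[N]$ and replace the symbol $k$, if it occurs before time $t$, by $\omega_t$. Given $\omega_t$, the modified past is a uniform sequence of distinct symbols. It differs from the true past in at most one place, and does so with probability $(t-1)/N$. Hence A2 holds with
$$
\alpha=T/N.\tag{2}
$$
This sequence is a segment of a stationary autoregression, in which each symbol is uniform among those absent from the preceding $T-1$ positions.

## 3 Stochastic Mirror Descent

### 3.1 SMD algorithm with thinning

**Proximal setup.** Let $V$ be a Bregman divergence such that $V(x,z)\ge\frac12\|x-z\|^2$ and $V(x_1,z)\le\Theta r^2$ on $\mathsf X$, where $\Theta\ge\frac12$. Put
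$$
\mathrm{Prox}(g,x)=\operatorname*{argmin}_{z\in\mathsf X}\{\langle g,z\rangle+V(x,z)\}.
$$
In the *Euclidean setup*, $V(x,z)=\frac12\|x-z\|_2^2$ and $\Theta=\frac12$.

**SMD algorithm.** Let $I_1,\dots,I_T$ be independent Bernoulli($p$) variables, independent of the data. Define
$$
x_{t+1}=\mathrm{Prox}\big(\gamma I_tG(x_t,\omega_t),x_t\big),\qquad \overline x_T=\frac1T\sum_{t=1}^Tx_t.\tag{3}
$$
The choice $p=1$ gives ordinary SMD.

**Proposition 3.1.** *Under A1 and A2,*
$$
\mathbf Ef(\overline x_T)-f_*\le\frac{\Theta r^2}{\gamma pT}+\frac{\gamma M^2}2+2\alpha pMr .
$$
*In particular, for $p=\min\{1,(\Theta/(\alpha^2T))^{1/3}\}$ and $\gamma=(r/M)\sqrt{\Theta/(pT)}$,*
$$
\mathbf Ef(\overline x_T)-f_*\lesssim Mr\left[\sqrt{\frac\Theta T}+\Big(\frac{\alpha\Theta}T\Big)^{1/3}\right].
$$

For fixed $\alpha$ and $\Theta$, this method keeps only about $T^{2/3}$ observations. The next result shows that the discarded ones are of almost no use to any first-order method.

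### 3.2 Lower complexity bound

**Theorem 3.1.** *Let $1\le T\le N$ and $1\le q\le N$, and put $\ell=1+\log_2(qT)$. Let $\omega_1,\dots,\omega_T$ be drawn from $[N]$ without replacement. There is a dimension $D$ such that the following holds on the Euclidean ball $\mathsf X\subset\mathbf R^D$ of radius $r$.*

*For every $q$-call method there are functions $F(\cdot,k)$, $k\in[N]$, and an oracle satisfying A1, such that the functions have a common minimizer and*
$$
\mathbf Ef(\widehat x)-f_*\ge\frac{Mr}{384\,(qN\sqrt\ell)^{1/3}} .
$$
*This remains true if the method is told $\omega_1,\dots,\omega_T$ in advance.*

The proof is in Appendix A.2. Its idea is as follows. Each subgradient is a small multiple of the useful direction plus a useless vector of constant length. The useless vector is labelled by the chain of observations that led to the query. To make progress, a method must use long chains, so its output contains vectors with long labels. The function $F(\cdot,k)$ penalizes vectors whose label contains $k$. Since $k$ never returns, the method never sees this penalty, although the penalty is part of $f$.

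Let $\mathrm{Risk}(T,\alpha)$ be the minimax expected error of $1$-call methods under A1 and A2 on a Euclidean ball of radius $r$, maximized over the dimension.

**Corollary 3.1.** *For $0\le\alpha\le1$,*
$$
\frac1{\sqrt T}+\frac{(\alpha/T)^{1/3}}{\ln^{1/6}(2T)}\ \lesssim\ \frac{\mathrm{Risk}(T,\alpha)}{Mr}\ \lesssim\ \frac1{\sqrt T}+\Big(\frac\alpha T\Big)^{1/3}.
$$

The upper bound is Proposition 3.1. The first term of the lower bound is classical [16]. The second follows from (2) and Theorem 3.1 with $N=\lceil T/\alpha\rceil$.

**Remarks.** Up to a logarithmic factor, the independent-data rate survives exactly when $\alpha\lesssim T^{-1/2}$. Any fixed $\alpha>0$, however small, changes the exponent from $1/2$ to $1/3$. Repeated calls help only slowly: for $\alpha=1$, an error of order $T^{-1/2}$ requires $q\gtrsim\sqrt{T/\ln T}$.

Theorem 3.1 concerns dimension-free guarantees. Its functions are nonsmooth and its dimension is exponentially large. We do not determine the smallest dimension in which the bound holds, or the optimal dependence on $\alpha$ for $\alpha\gg1$.

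### 3.3 Branching SMD algorithm for finite sums

The logarithm in Theorem 3.1 cannot be removed. Consider the Euclidean setup with $T=N$, so that the observations form a random permutation of $[N]$.

**Algorithm SMD-B.**

- *Initialization.* Choose integers $J,h\ge1$ and put $\gamma=r/(M\sqrt{hJ})$. Start one thread at $x_1$.
- *Stage $j=1,\dots,J$.* Split every thread into two copies. Advance each copy by $h$ SMD steps, using its own $h$ new observations.
- *Output.* Average the $hJ$ query points along each of the $2^J$ final threads. Let $\widehat x$ be the mean of these averages.

Trees of stochastic gradient threads were used in [22] for a different purpose, the construction of confidence intervals.

**Proposition 3.2.** *Under A1, if $h2^{J+1}\le N$, then*
$$
\mathbf Ef(\widehat x)-f_*\le Mr\left[\frac1{\sqrt{hJ}}+\frac{2h\sqrt J}N\right].
$$

For large $N$ we may take $J=\lfloor\frac14\log_2N\rfloor$ and $h=\lceil(N/J)^{2/3}\rceil$. For bounded $N$ it suffices to output $x_1$. Together with Theorem 3.1, this gives the exact order.

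**Corollary 3.2.** *For $N\ge2$, the dimension-free minimax error of $1$-call methods after one pass without replacement over $N$ convex $M$-Lipschitz functions is, within absolute constant factors,*
$$
Mr\,N^{-1/3}(\ln N)^{-1/6}.
$$

With replacement, the same number of calls gives $MrN^{-1/2}$.

### 3.4 Conditions restoring the classical rate

The first result adapts the stability argument of [11, 14]. It shows that the loss in Corollary 3.1 comes from the oracle, and that the data carry enough information for the classical rate.

**Proposition 3.3.** *Assume A1 and A2 in the Euclidean setup. Suppose that either*

*(i) $x_{t+1}=\operatorname*{argmin}_{x\in\mathsf X}\{F(x,\omega_t)+\|x-x_t\|_2^2/(2\gamma)\}$, or*

*(ii) each $F(\cdot,\omega)$ is convex on $E$ with $\mathcal L$-Lipschitz gradient $G(\cdot,\omega)$, and (3) is run with $p=1$ and $\gamma\le2/\mathcal L$.*

*Then*
$$
\mathbf Ef(\overline x_T)-f_*\le\frac{r^2}{2\gamma T}+\gamma M^2\Big(\frac12+2\alpha\Big).
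$$

The best stepsize gives an error of order $Mr\sqrt{(1+\alpha)/T}$, with an additional term $\mathcal Lr^2/T$ in case (ii). Whether this rate is attainable by $1$-call methods under A2 for all smooth problems in every proximal setup remains open.

The second result needs neither smoothness nor Euclidean geometry. Its assumptions are the following.

**A3a.** Each $\omega_t$ has law $\pi$ and is independent of $(\omega_u)_{u<t,\,u\notin\mathcal N_t}$, where $\mathcal N_t\subset[t-1]$. For an integer $\Lambda\ge1$, each $\mathcal N_t$ has at most $\Lambda$ elements, and each $u$ lies in at most $\Lambda$ of these sets.

**A3b.** For all $x\in\mathsf X$ and all $t$, $\mathbf E[F(x,\omega_t)-F(x_*,\omega_t)\mid\omega_1,\dots,\omega_{t-1}]\ge0$.

A3b corresponds to the assumption in [9] that the conditional gradient field vanishes at $x_*$. The sets $\mathcal N_t$ need not be known to the method.

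**Proposition 3.4.** *Under A1, A3a and A3b, recursion (3) with $p=1/(4\Lambda)$ and $\gamma=(r/M)\sqrt{\Theta\Lambda/T}$ satisfies*
$$
\mathbf Ef(\overline x_T)-f_*\lesssim Mr\sqrt{\Theta\Lambda/T}.
$$

The problems in Theorem 3.1 satisfy A3b. Under this assumption, therefore, strong dependence on a few remote observations preserves the classical rate, while faint dependence on all past observations can destroy it.

## 4 Application: Regression for Time Series with Many Lags

### 4.1 Regression by stochastic approximation

For an interval $I\subset[T]$, let $\mathrm{Lip}_I$ be the Lipschitz constant on $\mathsf X$ of $\sum_{t\in I}(F(\cdot,\omega_t)-f)$.

**R1.** Each $\omega_t$ has law $\pi$, and $\mathbf E\,\mathrm{Lip}_I^2\le S^2|I|$ for every interval $I$.

**Proposition 4.1.** *Assume A1 and R1, and put $M'=M+S\ln(2T)$. Ordinary SMD with $\gamma=(r/M')\sqrt{\Theta/T}$ satisfies*
$$
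\mathbf Ef(\overline x_T)-f_*\lesssim M'r\sqrt{\Theta/T}.
$$

For least squares, R1 is a condition on partial sums of the data. Let $\omega_t=(\phi_t,\eta_t)\in\mathbf R^n\times\mathbf R^m$ and
$$
F(x,\omega_t)=\tfrac12\|\eta_t-x\phi_t\|_2^2,\qquad \mathsf X=\{x\in\mathbf R^{m\times n}:\|x\|_{2,1}\le r\},\qquad x_1=0.
$$
Computing the gradient gives
$$
\mathrm{Lip}_I\le r\Big\|\sum_{t\in I}(\phi_t\phi_t^\top-\mathbf E\phi_t\phi_t^\top)\Big\|_\infty+\Big\|\sum_{t\in I}(\eta_t\phi_t^\top-\mathbf E\eta_t\phi_t^\top)\Big\|_{2,\infty}.\tag{4}
$$
We use the $\ell_2/\ell_1$ proximal setup of [17], for which $\Theta\lesssim\ln(n+1)$.

### 4.2 Estimation of a functional autoregressive model

Consider
$$
\eta_t=\rho(Y_t)+\zeta_t,\qquad Y_t=(\eta_{t-1},\dots,\eta_{t-d}),
$$
and let $\phi_t=\Phi(Y_t)$ for a dictionary $\Phi=(\Phi_1,\dots,\Phi_n)^\top$.

**F1.** The $\zeta_t$ are i.i.d. and centered, $\|\zeta_t\|_2\le b$, and $\|\rho(\cdot)\|_2\le b$.

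**F2.** $\|\rho(y)-\rho(y')\|_2\le\sum_{i=1}^d\lambda_i\|y_i-y_i'\|_2$, where $\lambda_i\ge0$ and $\lambda=\sum_i\lambda_i<1$.

**F3.** $|\Phi_j|\le\overline\phi$ and $|\Phi_j(y)-\Phi_j(y')|\le\sum_{i=1}^dL_{ji}\|y_i-y_i'\|_2$, where $L_{ji}\ge0$ and $\sum_iL_{ji}\le L$ for every $j$.

By contraction there is a stationary solution in which $\eta_t$ is a function of $(\zeta_u)_{u\le t}$. We observe $\eta_{1-d},\dots,\eta_T$ from this solution. Let
$$
\mathcal R(x)=\mathbf E\|\rho(Y_1)-x\Phi(Y_1)\|_2^2.
$$

**Corollary 4.1.** *Under F1–F3, assumptions A1 and R1 hold with*
$$
M=\overline\phi(2b+r\overline\phi),\qquad S=C\,\frac{b\sqrt{\ln(n+1)}}{1-\lambda}\,(\overline\phi+bL+r\overline\phi L).
$$
*Consequently, one pass of ordinary SMD gives*
$$
\mathbf E\mathcal R(\overline x_T)-\min_{x\in\mathsf X}\mathcal R(x)\lesssim r\big(M+S\ln(2T)\big)\sqrt{\frac{\ln(n+1)}T}.
$$

The bound does not involve $d$, and the coefficients $\lambda_i$ need not decay with the lag. Unlike the result in [9], it also allows an approximation error of any size. For a nearly well-specified model with few lags, the bound in [9] has the smaller leading term.

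# Appendix

## A Proofs for Section 3

We use the standard mirror descent inequality [15]. For recursion (3) and every $z\in\mathsf X$,
$$
\gamma I_t\big(F(x_t,\omega_t)-F(z,\omega_t)\big)\le V(x_t,z)-V(x_{t+1},z)+\tfrac12\gamma^2M^2I_t.\tag{5}
$$
Also $\|x_{t+1}-x_t\|\le\gamma MI_t$. Since $I_t$ is independent of $(x_t,\omega_t)$, summing (5) gives
$$
\frac1T\sum_{t=1}^T\mathbf E\big[F(x_t,\omega_t)-F(x_*,\omega_t)\big]\le\frac{\Theta r^2}{\gamma pT}+\frac{\gamma M^2}2.\tag{6}
$$

### A.1 Proof of Proposition 3.1

Let $x_t'$ be the iterate computed from $(\omega_u^{(t)})_{u<t}$ with the same variables $I_u$, taken independent of the coupling. It has the law of $x_t$ and is independent of $\omega_t$. Hence
$$
\mathbf Ef(x_t)=\mathbf EF(x_t',\omega_t)\le\mathbf EF(x_t,\omega_t)+M\,\mathbf E\|x_t-x_t'\|.\tag{7}
$$
The two iterates agree unless an altered observation is selected, which has probability at most $\alpha p$. So $\mathbf E\|x_t-x_t'\|\le2\alpha pr$. The claim follows from (6) and the convexity of $f$. ∎

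### A.2 Proof of Theorem 3.1

By scaling, we may take $r=1$ and $M=4$. All norms in this proof are Euclidean. Put
$$
Q=qT,\qquad\varepsilon=\tfrac1{12}(qN\sqrt\ell)^{-1/3},\qquad\delta=\varepsilon/8,\qquad K=\lfloor1/(4\varepsilon^2)\rfloor-1.
$$
We must exhibit an expected error of at least $\varepsilon/8$.

We have $\ell\le1+2\log_2N\le3\sqrt N$. Together with $q\le N$, this gives $N\ge\sqrt q\,\ell/3$, and so $\varepsilon^{-2}\ge64q\ell$. It follows that
$$
K\ge\frac1{16\varepsilon^2}\ge4q\ell,\qquad\varepsilon^2\sqrt{K+1}\le\frac\varepsilon2,\qquad\frac{\sqrt K}{4qN\sqrt\ell}\ge\varepsilon^2.\tag{8}
$$

**Words.** A *letter* is a triple $(k,\sigma,i)\in[N]\times\{-1,1\}\times[q]$, with *key* $k$ and *sign* $\sigma$. We consider words of length at most $Q+1$, including the empty word $\varnothing$. Write $|w|$ for the length of $w$, $w|j$ for its prefix of length $j$, and $z\preceq w$ if $z$ is a prefix of $w$.

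For $w\ne\varnothing$, its *parent* $w^-$ is obtained by deleting its last letter. The key and sign of that letter are denoted by $k(w)$ and $\sigma(w)$. A *tree* is a set of words that contains $\varnothing$ and is closed under taking prefixes.

**Vectors.** Let $E_0$ be a Euclidean space with an orthonormal basis consisting of
$$
u,\qquad e_n\ \ (0\le n\le Q),\qquad e_{n,z}\ \ (1\le|z|\le n\le Q),\qquad s_w\ \ (w\ne\varnothing).
$$
Set $s_\varnothing=0$ and $v_\varnothing=e_0$. For $|z|=n\in[Q]$ and $w\ne\varnothing$, define
$$
v_z=e_n+\frac1{\sqrt n}\sum_{j=1}^ne_{n,z|j},\qquad g_w=\varepsilon u+v_{w^-}+s_w+\sigma(w)s_{w^-}.
$$
Then $\|v_z\|^2\le2$ and $\|g_w\|\le3$. The vectors $v_z$ for words of different lengths are orthogonal. Define affine functions on $E_0$ by
$$
L_w(\xi)=\langle g_w,\xi\rangle-\delta\,\mathbf 1\{|w|>1\}.
$$
Let $P_k$ be the orthogonal projection onto the span of those $e_{n,z}$ for which $z$ has a letter with key $k$ in a position at most $|z|-q$.

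For a tree $\mathcal T$, let $W_{\mathcal T}=\operatorname{span}\{g_w:w\in\mathcal T\setminus\{\varnothing\}\}$. Given $y=\sum_wa_wg_w\in W_{\mathcal T}$ and $|z|\le n\le Q$, define
$$
A_n(z)=\sum_{w\in\mathcal T:\ |w|=n+1,\ z\preceq w}a_w,\qquad A_n=A_n(\varnothing),\qquad m_n(z)=\#\{w\in\mathcal T:|w|=n,\ z\preceq w\}.
$$
For $|z|<n$, both $A_n(z)$ and $m_n(z)$ are the sums of their values over the children of $z$. If $m_n(z)=0$, then $A_n(z)=0$. Moreover,
$$
\langle u,y\rangle=\varepsilon\sum_nA_n,\qquad\langle e_n,y\rangle=A_n,\qquad\langle e_{n,z},y\rangle=\frac{A_n(z)}{\sqrt n},\tag{9}
$$
and for $|z|=n\ge1$,
$$
\langle v_z,y\rangle=A_n+\frac1n\sum_{j=1}^nA_n(z|j).\tag{10}
$$

The first lemma shows that a query can extend the known tree by at most one word.

**Lemma A.1.** *There is $\kappa>0$, depending only on $Q$ and $\varepsilon$, with the following property. Let $\mathcal T$ be a tree with at most $Q$ nonempty words, fewer than $q$ of which have last key $k$. Let $y\in W_{\mathcal T}$. If $k(w)=k$ and $w^-\notin\mathcal T$, then*
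$$
\max_{w':\,k(w')=k}L_{w'}(y)\ge L_w(y)+\kappa.
$$

**Proof.** Call $L_w(y)-\varepsilon\langle u,y\rangle$ the *score* of $w$, and put $z=w^-$. Since $z\notin\mathcal T$, both $s_z$ and $s_w$ are orthogonal to $y$. So $w$ has score $\langle v_z,y\rangle-\delta$.

Every $z'\in\mathcal T$ has $q$ children with key $k$ and a prescribed sign, and at least one of them lies outside $\mathcal T$. Hence $z'$ has a child with key $k$ and score
$$
\langle v_{z'},y\rangle+|\langle s_{z'},y\rangle|-\delta\,\mathbf 1\{z'\ne\varnothing\}.\tag{11}
$$

**1°.** Suppose $\|y\|\le\delta/8$. Then (11) with $z'=\varnothing$ exceeds the score of $w$ by at least $\delta/2$.

**2°.** Now suppose $\|y\|>\delta/8$, so that some coefficient of $y$ has absolute value at least $\delta/(24Q)$. Choose a nonempty $z'\in\mathcal T$ maximizing $(6Q)^{|z'|}|a_{z'}|$, and put
$$
\mu=|a_{z'}|\ge(6Q)^{-Q}\delta/(24Q).
$$
The coefficients of words of length $|z'|+1$ are at most $\mu/(6Q)$ in absolute value. Only these words contribute to $\langle v_{z'},y\rangle$. Only these words and $z'$ itself contribute to $\langle s_{z'},y\rangle$. Therefore
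$$
|\langle v_{z'},y\rangle|\le\mu/3,\qquad|\langle s_{z'},y\rangle|\ge5\mu/6,
$$
and (11) is at least $\mu/2-\delta$. If $\langle v_z,y\rangle\le\mu/4$, this gives a gap of at least $\mu/4$.

**3°.** It remains to treat $\langle v_z,y\rangle>\mu/4$. Put $n=|z|$. By (10), $A_n(z|j)>\mu/8$ for some $0\le j\le n$. Choose $j$ maximizing $(2Q)^jA_n(z|j)$, and put
$$
\nu=A_n(z|j)\ge(2Q)^{-Q}\mu/8.
$$
We have $j<n$, because $A_n(z)=0$. By the choice of $j$, $A_n(z|i)\le\nu/(2Q)$ for all $i>j$.

Start at $z|j$ and repeatedly move to a child maximizing $A_n/m_n$ among the children with $m_n>0$. By additivity this ratio never decreases, and it starts at $\nu/Q$ or more. We reach a word $z''\in\mathcal T$ of length $n$ with $z''|j=z|j$ and $A_n(z''|i)\ge\nu/Q$ for all $i>j$. By (10),
$$
\langle v_{z''}-v_z,y\rangle\ge\nu/(2Q^2).
$$
Applying (11) to $z''$ gives a gap of at least $\nu/(2Q^2)$.

In all three cases the gap has a positive lower bound depending only on $Q$ and $\delta$. ∎

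The second lemma limits the effect of averaging and cancellation.

**Lemma A.2.** *Let $\mathcal T$ be a tree with at most $Q$ nonempty words, in which each key is the last key of at most $q$ words. Then for every $y\in W_{\mathcal T}$,*
$$
\sum_{k=1}^N\|P_ky\|\ge\frac{\sqrt K}{4q\sqrt\ell}\sum_{n>K}|A_n|.
$$

**Proof. 1°.** For a nonempty $z\in\mathcal T$, define $B_n(z)\ge0$ by
$$
B_n(z)^2=\sum_{z'\succeq z,\ \ |z|+q\le|z'|\le n}A_n(z')^2.
$$
By (9) and the definition of $P_k$, we have $\|P_{k(z)}y\|^2\ge\sum_{n>K}B_n(z)^2/n$. Since $\sum_{n>K}n^{-2}\le1/K$, the Cauchy–Schwarz inequality gives
$$
\|P_{k(z)}y\|\ge\sqrt K\sum_{n>K}n^{-3/2}B_n(z).
$$
Summing over $z$ counts each key at most $q$ times. It therefore suffices to prove that
$$
\sum_{z\ne\varnothing}B_n(z)\ge\frac{n^{3/2}}{4\sqrt\ell}\,|A_n|\qquad(n>K).\tag{12}
$$

**2°.** Fix $n>K$ and consider the nonempty words $z$ with $m_n(z)\ge1$. If there are none, then $A_n=0$ and (12) holds. Otherwise assign to each such word the *class* $\lfloor\log_2m_n(z)\rfloor$.

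There are at most $\ell$ classes, and the class does not increase along a branch. Two incomparable descendants of $z$ cannot both have the class of $z$, because their values of $m_n$ would add up to more than $m_n(z)$. So at each distance below $z$ there is at most one word of its class.

Put $h=\lceil n/(4\ell)\rceil$. Call a word $z'$ *good* if its ancestor at distance $q+h-1$ is nonempty and has the same class as $z'$. By Cauchy–Schwarz, $B_n(z)$ is at least $h^{-1/2}$ times the sum of $|A_n(z')|$ over the descendants $z'$ of the same class at distances $q,\dots,q+h-1$. Each good word appears in $h$ of these sums. Hence
$$
\sum_{z\ne\varnothing}B_n(z)\ge\sqrt h\sum_{z'\text{ good}}|A_n(z')|.\tag{13}
$$

**3°.** Consider a branch of $\mathcal T$ from $\varnothing$ to a word of length $n$. Each class occupies a consecutive part of the branch, and only its first $q+h-1$ words can fail to be good. By (8), $\ell(q+h-1)\le n/2$. So every such branch has at least $\lceil n/2\rceil$ good words.

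For $i\le\lceil n/2\rceil$, the words that are the $i$th good word on their branch meet each branch exactly once. By additivity, their values of $A_n$ sum to $A_n(\varnothing)$. These sets are disjoint for different $i$. The right side of (13) is thus at least $\sqrt h\,(n/2)|A_n|$, which proves (12). ∎

**Proof of the theorem.**

**1°. The functions.** Put $\tau=\min\{\kappa/7,\varepsilon/48\}$. For $\xi\in E_0$ and $k\in[N]$, define
$$
F_0(\xi,k)=\max\Big\{-\varepsilon,\ \max_{w:\,k(w)=k}L_w(\xi)\Big\}+\big(\|P_k\xi\|-2\tau\big)_+.\tag{14}
$$
We call the second term the *penalty*. The functions $L_w$ and the constant $-\varepsilon$ are called *pieces*. Each $F_0(\cdot,k)$ is convex and $4$-Lipschitz, and
$$
F_0(\xi,k)\ge-\varepsilon=F_0(-u,k).
$$
For a linear isometry $O:E_0\to\mathbf R^D$, put $F(x,k)=F_0(O^\top x,k)$. These functions have the common minimizer $-Ou$, and $f_*=-\varepsilon$. The oracle selects a maximizing piece by a fixed rule, adds a subgradient of the penalty to its slope, and applies $O$.

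**2°. Random rotation.** Choose $O$ uniformly at random, and condition on the observations and the method's seed.

Take any list of at most $Q$ pieces. Simulate the method by answering its $i$th query with the value and gradient of the $i$th listed piece composed with $O^\top$. Let $x$ be its next query or its output, and let $W\subset E_0$ be the span of the listed slopes. Then $x$ depends on $O$ only through the restriction $O|_W$.

Given this restriction, $O$ maps each unit vector of $W^\perp$ to a uniformly distributed unit vector of $(OW)^\perp$. Hence
$$
\mathbf E\operatorname{dist}(O^\top x,W)^2\le\frac{\dim E_0}{D-Q}.
$$
The number of lists is finite and does not depend on $D$. By Markov's inequality and a union bound, we may choose $D$, depending only on $N,T,q$, so that with probability at least $1/2$,
$$
\operatorname{dist}(O^\top x,W)\le\tau\quad\text{for every list}.\tag{15}
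$$
From now on we work on this event.

**3°. The answers.** We prove two statements by induction on the calls. First, every answer is that of a piece, with no contribution from the penalty. Second, the words returned so far form, with $\varnothing$, a tree $\mathcal T$ in which each word was added after its parent.

Suppose both hold before a query $x$ at time $t$, and put $k=\omega_t$. Let $\xi=O^\top x$ and let $y$ be its projection onto $W_{\mathcal T}$. By (15), $\|\xi-y\|\le\tau$.

The key $k$ did not occur before time $t$. So fewer than $q$ words of $\mathcal T$ have last key $k$, and in any word of $\mathcal T$ this key can occur only among the last $q-1$ letters. The vector $y$ involves $e_{n,z}$ only for $z\in\mathcal T$. Therefore $P_ky=0$ and $\|P_k\xi\|\le\tau$, so the penalty vanishes in a neighborhood of $\xi$.

Next, $|L_w(\xi)-L_w(y)|\le3\tau$ for every $w$, and $6\tau<\kappa$. By Lemma A.1, a word whose parent is outside $\mathcal T$ cannot attain the maximum in (14). The oracle thus returns either the constant piece or a child of a word of $\mathcal T$. This completes the induction.

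**4°. The output.** The final tree $\mathcal T$ satisfies the hypotheses of Lemma A.2. Let $y$ be the projection of $O^\top\widehat x$ onto $W_{\mathcal T}$. Then $\|y\|\le1$, and $\|O^\top\widehat x-y\|\le\tau$ by (15).

Take any word $z$ of length $Q$. No word of $\mathcal T$ has length $Q+1$, so $y$ is orthogonal to $v_z$ and to $s_w$ for every child $w$ of $z$. For each key $k$, a suitable choice of sign gives such a child with $k(w)=k$ and
$$
L_w(y)\ge\varepsilon\langle u,y\rangle-\delta.
$$
By (9), (14) and Lemma A.2,
$$
\begin{aligned}
f(\widehat x)&\ge\varepsilon^2\sum_nA_n+\frac1N\sum_{k=1}^N\|P_ky\|-\delta-6\tau\\
&\ge-\varepsilon^2\sum_{n\le K}|A_n|+\Big(\frac{\sqrt K}{4qN\sqrt\ell}-\varepsilon^2\Big)\sum_{n>K}|A_n|-\frac\varepsilon4 .
\end{aligned}
$$
By (9), $\sum_nA_n^2\le1$. So (8) shows that the first term of the last line is at least $-\varepsilon/2$ and the second is nonnegative. Thus $f(\widehat x)-f_*\ge\varepsilon/4$ on the event (15).

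The error is always nonnegative, so its mean over $O$, the observations and the seed is at least $\varepsilon/8$. Some fixed $O$ therefore gives an expected error of at least $\varepsilon/8$. Because we conditioned on the observations in step 2°, the argument also covers methods that know them in advance. ∎

### A.3 Proof of Proposition 3.2

Scale and translate so that $M=r=1$ and $x_1=0$. The threads form a binary tree, in which each vertex at levels $1,\dots,J$ holds $h$ positions of the stream. Let $X_a$ be the average query point along the path to the leaf $a$.

**1°.** Suppose position $t$ is not on this path. By exchangeability, each query point on the path has the same expected loss on $\omega_t$ as on the observation for which it was queried. Convexity and (5) give
$$
\mathbf EF(X_a,\omega_t)\le f_*+(hJ)^{-1/2}.\tag{16}
$$

**2°.** Let $Y_v$ be the mean of $X_a$ over the leaves below a vertex $v$, and let $v'$ be the sibling of $v$. Suppose position $t$ belongs to a vertex $v$ of level $j$. Then
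$$
\widehat x+2^{-j}(Y_{v'}-Y_v)
$$
is a convex combination of points $X_a$ whose paths avoid $t$. By (16),
$$
\mathbf EF(\widehat x,\omega_t)\le f_*+(hJ)^{-1/2}+2^{-j}\,\mathbf E\|Y_v-Y_{v'}\|_2.
$$
For an unused position, the same holds without the last term. Since $f(\widehat x)=N^{-1}\sum_{t=1}^NF(\widehat x,\omega_t)$, we get
$$
\mathbf Ef(\widehat x)-f_*\le\frac1{\sqrt{hJ}}+\frac hN\,\mathbf E\sum_{j=1}^J2^{-j}\sum_{v\text{ at level }j}\|Y_v-Y_{v'}\|_2.
$$

**3°.** The parallelogram identity, applied at each branching, gives
$$
\frac14\sum_{j=1}^J2^{-j}\sum_{v\text{ at level }j}\|Y_v-Y_{v'}\|_2^2=2^{-J}\sum_a\|X_a\|_2^2-\|\widehat x\|_2^2\le1.
$$
By Cauchy–Schwarz, the double sum in step 2° is at most $2\sqrt J$. ∎

### A.4 Proof of Proposition 3.3

In both cases the update is a nonexpansive function of $x_t$ and moves it by at most $\gamma M$. Run the recursion on the true past and on its copy from A2. The distance between the two runs increases only at altered observations, each time by at most $2\gamma M$. Hence $\mathbf E\|x_t-x_t'\|_2\le2\gamma M\alpha$.

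Inequality (6) holds with $p=1$ and $\Theta=\frac12$ in case (ii). In case (i), strong convexity gives
$$
2\gamma\big(F(x_{t+1},\omega_t)-F(x_*,\omega_t)\big)\le\|x_t-x_*\|_2^2-\|x_{t+1}-x_*\|_2^2-\|x_{t+1}-x_t\|_2^2 .
$$
Adding $2\gamma\big(F(x_t,\omega_t)-F(x_{t+1},\omega_t)\big)\le\gamma^2M^2+\|x_{t+1}-x_t\|_2^2$ and summing again yields (6). Combining (6) with (7) finishes the proof. ∎

### A.5 Proof of Proposition 3.4

We may assume $\Lambda\le T$, since the error never exceeds $2Mr$. Put $\varphi_t=f(x_t)-f_*\ge0$. Let $\chi_t$ be the indicator that $I_u=0$ for all $u\in\mathcal N_t$, so that $\mathbf E\chi_t\ge3/4$.

**1°.** Condition on $I_1,\dots,I_T$. If $\chi_t=1$, then $x_t$ is independent of $\omega_t$ by A3a. If $\chi_t=0$, the expected excess loss is still nonnegative by A3b. Hence
$$
\mathbf E[\chi_t\varphi_t]\le\mathbf E[F(x_t,\omega_t)-F(x_*,\omega_t)].\tag{17}
$$

**2°.** Define $Z_0=0$ and $Z_t=(Z_{t-1}+1-2\chi_t)_+$. We claim that $\mathbf EZ_t\le6\Lambda$. We have $Z_t=\max_{0\le k\le t}H_k$, where $H_k=\sum_{s=t-k+1}^t(1-2\chi_s)$.

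Finner's inequality [8] states that $\mathbf E\prod_sX_s\le\prod_s(\mathbf EX_s^\Lambda)^{1/\Lambda}$ for nonnegative functions $X_s$ of independent variables, provided each variable enters at most $\Lambda$ of them. Here
$$
\mathbf Ee^{(1-2\chi_s)/2}\le\tfrac14e^{1/2}+\tfrac34e^{-1/2}\le e^{-1/8},
$$
so $\mathbf Ee^{H_k/(2\Lambda)}\le e^{-k/(8\Lambda)}$. Rounding $k$ down to a multiple of $\Lambda$ and using Jensen's inequality gives
$$
\mathbf EZ_t\le\Lambda+2\Lambda\ln\sum_{i\ge0}e^{-i/8}\le6\Lambda.
$$

**3°.** We have $1-2\chi_t\le Z_t-Z_{t-1}$ and $|\varphi_{t+1}-\varphi_t|\le\gamma M^2I_t$. Summation by parts gives
$$
\sum_{t=1}^T(1-2\chi_t)\varphi_t\le\gamma M^2\sum_{t<T}Z_tI_t+2MrZ_T.
$$
The variable $Z_t$ is independent of $I_t$. Taking expectations and using (6) and (17), we obtain
$$
\frac1T\sum_{t=1}^T\mathbf E\varphi_t\le\frac{8\Theta\Lambda r^2}{\gamma T}+\frac52\gamma M^2+\frac{12\Lambda Mr}T.
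$$
Substituting $\gamma$ completes the proof. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 4.1

We use the dyadic summation familiar from Young integration. Put
$$
\Delta_t(x)=F(x,\omega_t)-f(x),\qquad\mathcal E=\sum_{t=1}^T\mathbf E[f(x_t)-f_*],\qquad J=\lceil\log_2T\rceil.
$$
Choose $\theta$ uniformly in $[2^J]$, independently of the data. For $0\le k\le J$, let $\mathcal P_k$ be the partition of $[T]$ obtained by cutting before every $t\equiv\theta\pmod{2^k}$. Let $\mathcal P_{J+1}=\{[T]\}$. For $I=\{i,\dots,i'-1\}$, define
$$
d_I=\|x_{i'}-x_i\|,\qquad U_I=\sum_{t\in I}\big(\Delta_t(x_i)-\Delta_t(x_t)\big).
$$
Set $R^2=\max_{k\le J}\mathbf E\sum_{I\in\mathcal P_k}d_I^2$ and $B=(J+1)S\sqrt T$.

**1°.** If $I'$ immediately precedes $I''$, then
$$
|U_{I'\cup I''}|\le|U_{I'}|+|U_{I''}|+\mathrm{Lip}_{I''}\,d_{I'}.
$$
Each interval of $\mathcal P_{k+1}$ is a union of at most two intervals of $\mathcal P_k$, and $U_I=0$ for singletons. By R1 and Cauchy–Schwarz, each level adds at most $S\sqrt T\,R$ in expectation. Hence
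$$
\mathbf E\sum_{I\in\mathcal P_k}|U_I|\le BR\qquad(k\le J+1).\tag{18}
$$

**2°.** Summing (5) over $I$ with $z=x_i$, and using $f(x_t)\ge f_*$, gives
$$
\tfrac12d_I^2\le\gamma|I|\big(f(x_i)-f_*\big)+\gamma|U_I|+\tfrac12\gamma^2M^2|I|.
$$
For $k\le J$, the intervals of $\mathcal P_k$ have length at most $2^k$, and each $i\ge2$ begins one of them with probability $2^{-k}$. For the first interval we use $d_I\le2r$ instead. With (18), this yields
$$
\tfrac12R^2\le2r^2+\gamma\mathcal E+\gamma BR+\tfrac12\gamma^2M^2T,
$$
and therefore
$$
R^2\le8r^2+4\gamma\mathcal E+2\gamma^2M^2T+4\gamma^2B^2.\tag{19}
$$

**3°.** Since $\mathbf E\Delta_t(x_1)=0$, inequalities (6) and (18) give
$$
\mathcal E\le\Theta r^2/\gamma+\tfrac12\gamma M^2T+BR.
$$
Insert $BR\le R^2/(8\gamma)+2\gamma B^2$, apply (19), and rearrange. We get
$$
\mathcal E\le2(\Theta+1)r^2/\gamma+\tfrac32\gamma M^2T+5\gamma B^2.
$$
Dividing by $T$ and substituting $\gamma$ proves the claim. ∎

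### B.2 Proof of Corollary 4.1

The value of $M$ follows from $G(x,\omega_t)=(x\phi_t-\eta_t)\phi_t^\top$ and $\|\eta_t\|_2\le2b$. Also, $f-\mathcal R/2$ is constant. It remains to verify R1.

Changing one innovation $\zeta_u$ changes $\eta_{u+k}$ by at most $2bc_k$, where $c_k=0$ for $k<0$, $c_0=1$, and $c_k=\sum_i\lambda_ic_{k-i}$ for $k\ge1$. These coefficients satisfy $\sum_kc_k=(1-\lambda)^{-1}$.

Let $X_t$ be a fixed entry of $\phi_t\phi_t^\top$ or a fixed column of $\eta_t\phi_t^\top$. By F3, changing $\zeta_u$ changes $X_t$ by at most $a_{t-u}$, for a nonnegative sequence $a$ with, respectively,
$$
\|a\|_1\le\frac{4b\overline\phi L}{1-\lambda}\qquad\text{or}\qquad\|a\|_1\le\frac{2b(\overline\phi+2bL)}{1-\lambda}.
$$
The Doob martingale of $\sum_{t\in I}X_t$ therefore has increments bounded by $\beta_u=\sum_{t\in I}a_{t-u}$, and $\sum_u\beta_u^2\le|I|\,\|a\|_1^2$. The Hilbert-space Azuma inequality [18] gives
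$$
\mathbf P\Big\{\Big\|\sum_{t\in I}(X_t-\mathbf EX_t)\Big\|_2\ge s\Big\}\le2\exp\Big(-\frac{s^2}{2|I|\,\|a\|_1^2}\Big).
$$
Take a union bound over the $n^2$ entries and $n$ columns, integrate the tails, and apply (4). This gives the stated value of $S$. ∎
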